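\documentclass[final,1p,times]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\journal{}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\he}{^{\mathsf{H}}}
\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\Ah}{\widehat{A}}
\newcommand{\Kh}{\widehat{K}}
\newcommand{\Gh}{\widehat{G}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert_2}
\newcommand{\Schur}[2]{#1\,/\,#2}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}

\begin{document}

\begin{frontmatter}

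\title{Double screening by direct computation in VPINN training for coupled convection-diffusion-reaction systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the double screening theorem of Kouma and Bomisso. This theorem identifies the limit, under strong convection, of a Schur complement of the Gram matrix that drives the training of a variational physics-informed neural network (VPINN). Once the convection strength is factored out of the convective rows, it cancels in the definition of the Schur complement. The limit and its rate then follow from three equalities. The argument uses neither a minimization nor a block inversion formula. It allows a singular symbol, and it needs only the convective block of the kernel to be invertible. The same computation gives an explicit error bound with an optimal constant, as well as the discrete version of the theorem.
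\end{abstract}

\begin{keyword}
physics-informed neural networks \sep neural tangent kernel \sep dominant convection \sep Schur complement \sep diagonal scaling
\MSC[2020] 15A18 \sep 65F35 \sep 68T07
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A physics-informed neural network solves a differential equation by minimizing its residual \cite{raissi}, which the variational version tests against a finite family of functions \cite{kharazmi}. Under gradient flow, the decay of the residual is governed by a Gram matrix built from the neural tangent kernel \cite{jacot,wang}. A large coefficient in the equation can spread the spectrum of this matrix and slow the training down. The case of a large coupling coefficient is studied in \cite{park}.

Kouma and Bomisso \cite{kb} treat systems in which a group $C$ of components is transported with strength $b$, while the remaining group $D$ is not. At a fixed frequency their Gram matrix is
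\[
\Gh=\Ah\,\Kh\,\Ah\he,\qquad \Ah=S+ib\xi P,
\]
where $\Kh$ is the kernel and $P$ selects the components of $C$. Their double screening theorem \cite[Theorem~3.1]{kb} states that $\Schur{\Gh}{\Gh_{CC}}$ tends to $S_{DD}(\Schur{\Kh}{\Kh_{CC}})S_{DD}\he$ at the rate $b^{-1}$.

We know of two routes to this theorem, both in \cite{kb}. The first writes the Schur complement as a minimum, changes variables, solves a second minimization, and compares the perturbed and unperturbed minima through uniform bounds on the minimizers. The second passes to the limit in an exact identity \cite[Proposition~3.3]{kb}. It inverts $\Gh$, $\Ah$ and $\Kh$ and applies the block inversion formula to each of them. It assumes that $\Ah$ is invertible, so that a further argument is needed to reach an arbitrary $S$. This leads to three questions.
\begin{enumerate}[label=\textup{(Q\arabic*)},leftmargin=3em]
\item Does the full theorem follow from the definition of the Schur complement alone?
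\item How large is the error at a given convection strength?
\item Does the same argument reach the eigenvalues, including those of a finite network?
\end{enumerate}
We settle them as follows.
\begin{enumerate}[label=\textup{(A\arabic*)},leftmargin=3em]
\item The definition suffices (Theorem~\ref{thm:main}). The large factor $ib\xi$ cancels, and what remains can be evaluated at $b=\infty$. Positivity of the kernel plays no role.
\item In the Loewner order, the error is at most an explicit multiple of $b^{-1}\Gh_{DD}$, and the constant cannot be lowered (Proposition~\ref{prop:bound}).
\item One step of block elimination gives both ends of the spectrum, for the symbol (Corollary~\ref{cor:spectrum}) and for a finite network (Theorem~\ref{thm:discrete}). The latter statement is the discrete double screening theorem \cite[Theorem~4.2]{kb}.
\end{enumerate}

The two screening theorems are due to Kouma and Bomisso, and the tools used here are classical. Matrices with a block of scaled rows or columns were analyzed by Stewart \cite{stewart84}. Usevich and Barthelm\'e \cite{ub} read the limiting eigenvalues of diagonally scaled real symmetric matrices from Schur complements of the leading coefficients, and Section~\ref{sec:spectrum} is a two-block instance of that principle. The projector formula behind our computation is standard in least squares \cite{gp}, and a Schur complement padded with zeros is the shorted operator of \cite{anderson}. The division of the convective rows by $b\xi$ itself appears in \cite[Proposition~5.2]{kb}, where it serves to weight the loss. Our contribution is to observe that this normalization proves the screening theorem directly.

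Section~\ref{sec:frame} recalls the setting. Sections~\ref{sec:limit}, \ref{sec:rate} and \ref{sec:spectrum} take the three questions in order, and each closes with an example solved by hand. The proof of the main theorem is complete in Section~\ref{ssec:thm} and uses nothing that comes after it.

\section{Framework}
\label{sec:frame}

\subsection{Notation}

We follow the notation of \cite{kb}. The set $\{1,\dots,n\}$ is the disjoint union of two nonempty sets $C$ and $D$. We list the indices of $C$ first and put $m=|C|$ and $P=\diag(I_m,0)$. A matrix $M$ has row blocks $M_{C\bullet}$, $M_{D\bullet}$ and, if it is $n\times n$, blocks $M_{CC}$, $M_{CD}$, $M_{DC}$, $M_{DD}$. For $M_{CC}$ invertible,
\begin{equation}
\label{eq:schur}
\Schur{M}{M_{CC}}=M_{DD}-M_{DC}M_{CC}^{-1}M_{CD}.
\end{equation}
We write $M\tr$ for the transpose, $M\he$ for the conjugate transpose, $\norm{M}$ for the spectral norm and $\preceq$ for the Loewner order. The symbol $M_{DC}\he$ means $(M_{DC})\he$.

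Every $O(\cdot)$ refers to $b\to+\infty$ with the other data fixed. If $X$ is invertible, Cramer's rule shows that $X+O(b^{-1})$ is invertible for large $b$, with
\begin{equation}
\label{eq:inv}
\bigl(X+O(b^{-1})\bigr)^{-1}=X^{-1}+O(b^{-1}).
\end{equation}

\subsection{The two Gram matrices}

The system considered in \cite{kb} is
\[
\partial_tu-\operatorname{div}(E\nabla u)+b\,(\beta\cdot\nabla)Pu+Hu=f,
\]
with diffusion matrix $E$, exchange matrix $H$ and unit transport direction $\beta$. At temporal frequency $\omega$ and spatial frequency $\xi$ along $\beta$, its symbol is $\Ah=S+ib\xi P$, where $S=E\xi^2+H+i\omega I$. An idealized model with a translation invariant kernel leads to the Gram matrix $\Gh=\Ah\Kh\Ah\he$.

For a finite network with $N_r$ residuals and $p$ parameters, the Jacobian of the residuals has the form $J_0+bJ_1$ with $J_0,J_1\in\R^{N_r\times p}$. The Gram matrix is then
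\begin{equation}
\label{eq:Gb}
G(b)=(J_0+bJ_1)(J_0+bJ_1)\tr.
\end{equation}
The results below are statements about these two matrices. Their proofs use no modelling assumption.

\section{The limit: cancellation of the convection strength}
\label{sec:limit}

\subsection{The double screening theorem}
\label{ssec:thm}

We begin with (Q1). A Hermitian positive definite $\Kh$ has an invertible block $\Kh_{CC}$, so the following statement contains \cite[Theorem~3.1]{kb}.

\begin{theorem}[\textbf{Double screening}]
\label{thm:main}
Let $S,\Kh\in\CC^{n\times n}$ with $\Kh_{CC}$ invertible, and let $\xi\in\R\setminus\{0\}$. Put $\Ah=S+ib\xi P$ and $\Gh=\Ah\Kh\Ah\he$. The block $\Gh_{CC}$ is invertible for all large $b$, and
\begin{equation}
\label{eq:main}
\Schur{\Gh}{\Gh_{CC}}=L_\infty+O(b^{-1}),
\qquad
L_\infty=S_{DD}\bigl(\Schur{\Kh}{\Kh_{CC}}\bigr)S_{DD}\he.
\end{equation}
\end{theorem}

\begin{proof}
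Factor $ib\xi$ out of the convective rows:
\begin{equation}
\label{eq:rows}
\Ah=\begin{pmatrix}ib\xi\,R_b\\ B\end{pmatrix},
\qquad
R_b=\begin{pmatrix}I_m&0\end{pmatrix}+\frac{S_{C\bullet}}{ib\xi},
\qquad
B=\begin{pmatrix}S_{DC}&S_{DD}\end{pmatrix}.
\end{equation}
Since $R_b\Kh R_b\he=\Kh_{CC}+O(b^{-1})$, the block $\Gh_{CC}=b^2\xi^2R_b\Kh R_b\he$ is invertible for large $b$. In $\Gh_{DC}\Gh_{CC}^{-1}\Gh_{CD}$, the scalar factors $-ib\xi$, $(b\xi)^{-2}$ and $ib\xi$ cancel. Hence, by \eqref{eq:schur} and \eqref{eq:inv},
\begin{equation}
\label{eq:three}
\begin{aligned}
\Schur{\Gh}{\Gh_{CC}}
&=B\Bigl[\Kh-\Kh R_b\he\bigl(R_b\Kh R_b\he\bigr)^{-1}R_b\Kh\Bigr]B\he\\
&=B\left[\Kh-\begin{pmatrix}\Kh_{CC}\\ \Kh_{DC}\end{pmatrix}\Kh_{CC}^{-1}\begin{pmatrix}\Kh_{CC}&\Kh_{CD}\end{pmatrix}\right]B\he+O(b^{-1})\\
&=\begin{pmatrix}S_{DC}&S_{DD}\end{pmatrix}
\begin{pmatrix}0&0\\0&\Schur{\Kh}{\Kh_{CC}}\end{pmatrix}
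\begin{pmatrix}S_{DC}\he\\ S_{DD}\he\end{pmatrix}+O(b^{-1}),
\end{aligned}
\end{equation}
which is \eqref{eq:main}.
\end{proof}

\begin{remark}
The blocks $S_{CC}$ and $S_{CD}$ drop out because they are divided by $b$ in $R_b$. The rest of the screening is visible in the last line of \eqref{eq:three}. The zero blocks of the middle matrix remove $S_{DC}$, and its remaining block is the screened kernel.
\end{remark}

\subsection{Validation on an example}

Take $n=2$, $C=\{1\}$, $\xi=1$ and, for real $\alpha,\gamma,s,\rho$,
\[
S=\begin{pmatrix}0&\alpha\\ \gamma&s\end{pmatrix},
\qquad
\Kh=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}.
\]
Then $\Gh_{CC}=b^2+\alpha^2$ and $\det\Ah=ibs-\alpha\gamma$, so that
\[
\Schur{\Gh}{\Gh_{CC}}=\frac{\det\Gh}{\Gh_{CC}}
=(1-\rho^2)\,\frac{b^2s^2+\alpha^2\gamma^2}{b^2+\alpha^2}
\longrightarrow(1-\rho^2)s^2=L_\infty.
\]
This holds for singular kernels ($|\rho|=1$) and indefinite kernels ($|\rho|>1$) as well.

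The hypothesis on $\Kh_{CC}$ cannot be removed by using a pseudoinverse in \eqref{eq:schur}. For $\alpha=s=1$ and $\Kh=\diag(0,1)$, all entries of $\Gh$ equal $1$. Its Schur complement is $0$, whereas the formula would predict $1$.

\section{The rate: an explicit bound}
\label{sec:rate}

\subsection{The error as a difference of projectors}

We turn to (Q2). For a positive semidefinite kernel, the brackets in \eqref{eq:three} come from orthogonal projectors. The classical perturbation argument for projectors \cite{wedin,stewart77}, which we include, then bounds the error. Note that $\Gh_{DD}=B\Kh B\he$ does not depend on $b$.

\begin{proposition}[\textbf{Explicit screening error}]
\label{prop:bound}
In Theorem~\ref{thm:main}, suppose also that $\Kh$ is Hermitian positive semidefinite, and put $\nu=\norm{\Kh_{CC}^{-1/2}S_{C\bullet}\Kh^{1/2}}$. Whenever $b|\xi|>\nu$, the block $\Gh_{CC}$ is invertible and
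\begin{equation}
\label{eq:bound}
-\frac{\nu}{b|\xi|}\,\Gh_{DD}\preceq\Schur{\Gh}{\Gh_{CC}}-L_\infty\preceq\frac{\nu}{b|\xi|}\,\Gh_{DD}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\delta=\nu/(b|\xi|)$ and $R_\infty=(I_m\ \ 0)$. For $t\in\{b,\infty\}$, put $V_t=\Kh^{1/2}R_t\he\Kh_{CC}^{-1/2}$. The columns of $V_\infty$ are orthonormal and $\norm{V_b-V_\infty}=\delta<1$. Thus $V_b$ has rank $m$, and $\Gh_{CC}=b^2\xi^2\Kh_{CC}^{1/2}V_b\he V_b\Kh_{CC}^{1/2}$ is invertible. The orthogonal projector onto $\range(V_t)$ is
\[
Q_t=\Kh^{1/2}R_t\he\bigl(R_t\Kh R_t\he\bigr)^{-1}R_t\Kh^{1/2}.
\]
The first line of \eqref{eq:three} is exact, and its right-hand side equals $L_\infty$ when $R_b$ is replaced by $R_\infty$. Therefore
\[
\Schur{\Gh}{\Gh_{CC}}-L_\infty=B\Kh^{1/2}(Q_\infty-Q_b)\Kh^{1/2}B\he,
\]
and it suffices to show that $\norm{Q_\infty-Q_b}\le\delta$.

Since $(I-Q_b)V_b=0$,
\[
\norm{(I-Q_b)Q_\infty}=\norm{(I-Q_b)V_\infty}=\norm{(I-Q_b)(V_\infty-V_b)}\le\delta.
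\]
Let the columns of $U$ be an orthonormal basis of $\range(V_b)$. The matrix $U\he V_\infty$ is square, so it has the same smallest singular value $\sigma$ as its adjoint. Consequently $\norm{(I-Q_b)Q_\infty}^2$ and $\norm{(I-Q_\infty)Q_b}^2$ both equal $1-\sigma^2$, and $\norm{Q_b(I-Q_\infty)}\le\delta$ too. For any vector $x$, the two terms on the right of
\[
(Q_\infty-Q_b)x=(I-Q_b)Q_\infty x-Q_b(I-Q_\infty)x
\]
are orthogonal. The squared norm of the left side is thus at most $\delta^2\norm{Q_\infty x}^2+\delta^2\norm{(I-Q_\infty)x}^2=\delta^2\norm{x}^2$.
\end{proof}

\subsection{Validation on an example}

Take $n=2$, $C=\{1\}$, $\xi=1$, $\Kh=I_2$ and $S=\bigl(\begin{smallmatrix}0&1\\1&i\end{smallmatrix}\bigr)$. Then $\nu=1$, $L_\infty=1$ and
\[
\Gh=\begin{pmatrix}b^2+1&i(b-1)\\-i(b-1)&2\end{pmatrix},
\qquad
\Schur{\Gh}{\Gh_{CC}}-L_\infty=\frac{2b}{b^2+1}.
\]
The upper bound in \eqref{eq:bound} is $2/b$, and the ratio of the error to this bound tends to one. Hence $\nu$ cannot be replaced by $c\nu$ for any universal constant $c<1$.

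\section{The spectrum: block elimination}
\label{sec:spectrum}

\subsection{Frequency form}

For (Q3) we must pass from a Schur complement to eigenvalues. Block elimination does this through a congruence close to the identity. The comparison of Rayleigh quotients below is the argument behind Ostrowski's theorem on congruences \cite{ostrowski}.

\begin{proposition}[\textbf{Extreme eigenvalues}]
\label{prop:elim}
Let $M=M(b)$ be Hermitian positive semidefinite. Suppose that, for fixed Hermitian matrices $X\succ0$ and $L$,
\[
b^{-2}M_{CC}=X+O(b^{-1}),\qquad M_{DC}=O(b),\qquad \Schur{M}{M_{CC}}=L+O(b^{-1}).
\]
Then
\[
\lmax(M)=b^2\lmax(X)\bigl(1+O(b^{-1})\bigr),
\qquad
\lmin(M)=\lmin(L)+O(b^{-1}),
\]
and any unit eigenvector $v$ for $\lmin(M)$ has $\norm{v_C}=O(b^{-1})$.
\end{proposition}

\begin{proof}
Multiplying out shows that $M=T\Delta T\he$, where
\begin{equation}
\label{eq:ldl}
\Delta=\begin{pmatrix}M_{CC}&0\\0&\Schur{M}{M_{CC}}\end{pmatrix},
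\qquad
T=\begin{pmatrix}I&0\\M_{DC}M_{CC}^{-1}&I\end{pmatrix}.
\end{equation}
Here $T=I+O(b^{-1})$. Under the bijection $y=T\he x$ we have $x\he Mx=y\he\Delta y$ and $\norm{y}^2=\norm{x}^2(1+O(b^{-1}))$, uniformly in $x$. The Rayleigh quotients of $M$ and $\Delta$ are nonnegative, so their minima agree up to a factor $1+O(b^{-1})$, and so do their maxima. All eigenvalues of the first block of $\Delta$ grow like $b^2$, and those of the second block are bounded. For large $b$ it follows that
\[
\lmax(\Delta)=b^2\bigl(\lmax(X)+O(b^{-1})\bigr),
\qquad
\lmin(\Delta)=\lmin(L)+O(b^{-1}),
\]
which proves both estimates. Since $\lambda=\lmin(M)$ is bounded, the eigenvalue equation gives $v_C=-(M_{CC}-\lambda I)^{-1}M_{CD}v_D=O(b^{-1})$.
\end{proof}

This recovers \cite[Corollary~3.6]{kb}.

\begin{corollary}[\textbf{Spectrum of the symbol Gram matrix}]
\label{cor:spectrum}
In Theorem~\ref{thm:main}, suppose also that $\Kh$ is Hermitian positive semidefinite. Then
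\[
\lmax(\Gh)=b^2\xi^2\lmax(\Kh_{CC})\bigl(1+O(b^{-1})\bigr),
\qquad
\lmin(\Gh)=\lmin(L_\infty)+O(b^{-1}),
\]
and any unit eigenvector $v$ for $\lmin(\Gh)$ has $\norm{v_C}=O(b^{-1})$. If $\Kh\succ0$ and $S_{DD}$ is invertible, then $\lmin(L_\infty)>0$.
\end{corollary}

\begin{proof}
By \eqref{eq:rows} and \eqref{eq:main}, Proposition~\ref{prop:elim} applies with $X=\xi^2\Kh_{CC}$ and $L=L_\infty$. If $\Kh\succ0$, the factorization \eqref{eq:ldl} of $\Kh$ shows that $\Schur{\Kh}{\Kh_{CC}}\succ0$, which gives the last claim.
\end{proof}

\subsection{Discrete form}

The next statement is \cite[Theorem~4.2]{kb}.

\begin{theorem}[\textbf{Discrete double screening}]
\label{thm:discrete}
Let $G(b)$ be given by \eqref{eq:Gb}, where $J_1$ and $\mathcal N=\ker(J_1\tr)$ are both nonzero. Write $\Pi$ and $Q_1$ for the orthogonal projectors onto $\mathcal N$ and $\range(J_1\tr)$, and put
\[
\mu_\infty=\min_{x\in\mathcal N,\ \norm{x}=1}\norm{(I_p-Q_1)J_0\tr x}^2,
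\qquad
\mu_0=\min_{x\in\mathcal N,\ \norm{x}=1}\norm{J_0\tr x}^2.
\]
\begin{enumerate}[label=\textup{(\roman*)}]
\item One has $\lmax(G(b))=b^2\lmax(J_1J_1\tr)(1+O(b^{-1}))$ and $\lmin(G(b))=\mu_\infty+O(b^{-1})$.
\item One has $\mu_\infty\le\mu_0=\lmin(\Pi J_0J_0\tr\Pi|_{\mathcal N})$, with $\mu_\infty<\mu_0$ if $Q_1J_0\tr x\ne0$ for some $x$ attaining $\mu_0$.
\item The limit $\mu_\infty$ is positive exactly when $J_0\tr$ is injective on $\mathcal N$ and $J_0\tr(\mathcal N)\cap\range(J_1\tr)=\{0\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The statement is invariant under an orthogonal change of basis in $\R^{N_r}$. We may therefore assume that $\mathcal N^\perp$ and $\mathcal N$ are coordinate subspaces, with index sets $C$ and $D$. Then $(J_1)_{D\bullet}=0$, and the rows of $R=(J_1)_{C\bullet}$ form a basis of $\range(J_1\tr)$. In particular $RR\tr\succ0$ and $Q_1=R\tr(RR\tr)^{-1}R$. As in \eqref{eq:rows},
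\[
J_0+bJ_1=\begin{pmatrix}b\,R_b\\B\end{pmatrix},
\qquad R_b=R+b^{-1}(J_0)_{C\bullet},
\qquad B=(J_0)_{D\bullet}.
\]
Thus $G_{CC}=b^2R_bR_b\tr$ and $G_{DC}=bBR_b\tr$. The powers of $b$ cancel again, and
\[
\Schur{G}{G_{CC}}=B\bigl[I_p-R_b\tr(R_bR_b\tr)^{-1}R_b\bigr]B\tr=B(I_p-Q_1)B\tr+O(b^{-1}).
\]
Apply Proposition~\ref{prop:elim} with $X=RR\tr$ and $L=B(I_p-Q_1)B\tr$. Since $\lmax(X)=\lmax(J_1J_1\tr)$ and $\lmin(L)=\mu_\infty$, this proves (i).

Parts (ii) and (iii) are read from the definitions, as in \cite{kb}. The formula for $\mu_0$ is the Rayleigh principle on $\mathcal N$. For $x$ attaining $\mu_0$, Pythagoras' theorem gives $\mu_\infty\le\mu_0-\norm{Q_1J_0\tr x}^2$, whence (ii). Finally, $\mu_\infty$ vanishes exactly when $J_0\tr x\in\range(J_1\tr)$ for some nonzero $x\in\mathcal N$. Such an $x$ with $J_0\tr x=0$ exists exactly when the first condition in (iii) fails, and one with $J_0\tr x\neq0$ exactly when the second fails.
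\end{proof}

\subsection{Validation on an example}

Take $J_0=\bigl(\begin{smallmatrix}0&0\\1&1\end{smallmatrix}\bigr)$ and $J_1=\diag(1,0)$, so that $\mu_\infty=1$ and $\mu_0=2$. The matrix $G(b)=\bigl(\begin{smallmatrix}b^2&b\\b&2\end{smallmatrix}\bigr)$ has eigenvalues $\tfrac12\bigl(b^2+2\pm\sqrt{b^4+4}\bigr)$. The larger one is $b^2+O(1)$, and the smaller one tends to the screened value $1$.

\section{Conclusion}

We have derived the double screening theorem of \cite{kb} from the definition of the Schur complement.

\emph{Limit (Q1).} The factor $ib\xi$ of the convective rows cancels, and the three equalities \eqref{eq:three} give the limit together with the rate $b^{-1}$. They hold for every $S$ and for every kernel with an invertible convective block.

\emph{Rate (Q2).} For a positive semidefinite kernel, the error comes from the difference of two orthogonal projectors. This yields the bound \eqref{eq:bound}, whose constant is optimal.

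\emph{Spectrum (Q3).} The same cancellation, followed by one block elimination, gives the extreme eigenvalues in both the frequency and the discrete settings. These are the asymptotics on which the P\'eclet threshold formulas of \cite{kb} rest.

\end{document}
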